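# A Quadratic Sampling Threshold for Certifiably Optimal Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristics for rank-$k$ matrix completion need a number of observations per row that is nearly linear in $k$, but they do not prove that their output is optimal. We ask when such a proof can be produced in polynomial time, and locate the threshold at about $k^2$ observations per row. First, we give a spectral test, valid on every instance, which proves that a candidate is the unique global optimum among all matrices of rank at most $k$. It requires no branching and no regularization. On random noisy instances with $O(k^2\log n)$ observations per row, projected gradient descent converges linearly to a point that passes the test. At a constant signal-to-noise ratio, $O(k^2)$ observations per row suffice to certify the optimal value to any fixed relative accuracy. Second, with at most $(k-2)^2$ observations per row and weak regularization, we hide a rank-$k$ matrix that fits the data, noise included, so that no function of degree $n/k^{O(1)}$ detects it with very small error. Under the corresponding hardness hypothesis, no polynomial-time algorithm certifies even a small fraction of the optimal value, in a range where near-optimal solutions are easy to compute.

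## 1. Introduction

This paper studies how many observations are needed before a solution to low-rank matrix completion can be proved optimal in polynomial time. For data $A_{ij}$, $(i,j)\in\mathcal I\subseteq[n]\times[m]$, the problem is

$$
f^\star=\inf_{\operatorname{rank}(X)\le k} f(X),\qquad f(X)=\frac1{2\gamma}\|X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(X_{ij}-A_{ij})^2, \tag{1}
$$

where $\gamma\in(0,\infty]$. The case $\gamma=\infty$ is rank-constrained least squares.

Bertsimas, Cory-Wright, Lo and Pauphilet (2023a) argued that a method for Problem (1) should return a lower bound on $f^\star$ along with its solution. The bound should hold for the instance at hand, however the data were generated. They designed a branch-and-bound scheme with this property and tested it on random instances with about $k\log n$ observations per row. Their scheme converges, but no polynomial bound on its running time is given. With noisy data the optimal value is positive, and it is unclear whether it can be certified efficiently even on random instances.

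We show that the answer depends on whether the number $d$ of observations per row exceeds roughly $k^2$. The obstacle is a competitor that is very large on the unobserved entries and uses that freedom to fit the noise. Such a competitor leaves a bias of order $1/k$ in the observation pattern, while random fluctuations have order $1/\sqrt d$. When $d\gg k^2$, one singular value of the pattern rules out all these competitors. When $d\le(k-2)^2$, one of them can be hidden.

### 1.1. Literature Review

Our results draw on three lines of work.

**Certifiable optimality.** The scheme of Bertsimas et al. (2023a) refines the matrix perspective relaxation (Bertsimas et al. 2023b), whose strength comes from the term $\|X\|_F^2/(2\gamma)$. Cory-Wright and Pauphilet (2026) derive relaxations that do not need this term, including cuts based on rescaled copies of $X$. Cosse and Demanet (2021) solve rank-one completion by semidefinite optimization, exactly without noise and stably with noise. Zhang et al. (2023) certify factored solutions that are rank deficient, in which case the rank constraint is inactive. We know of no earlier polynomial-time method that provably closes the optimality gap on sparsely observed noisy instances with $\gamma=\infty$. Such a method is *probably certifiably correct* in the sense of Bandeira (2016).

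**Guarantees for heuristics.** A low-rank matrix can be estimated from a number of entries per row nearly linear in $k$ (Keshavan et al. 2010, Chen 2015; see Cai et al. 2026 and Yan et al. 2026 for recent advances). Landscape analyses (Ge et al. 2016, Chen and Li 2019) use a penalty that keeps the factors incoherent, whereas a certificate for (1) must also exclude coherent competitors. From this literature we borrow a mixing inequality (Bhojanapalli and Jain 2014, Chen and Li 2019), singular value projection (Jain et al. 2010), and the leave-one-out technique (Ma et al. 2020, Ding and Chen 2020).

**Hardness of certification.** Matrix completion is hard in the worst case (Gillis and Glineur 2011, Hardt et al. 2014). For random inputs, the standard approach is to plant a solution quietly (Krzakala and Zdeborová 2009) and show that low-degree functions cannot detect it (Hopkins and Steurer 2017, Hopkins 2018). The closest work is by Bandeira et al. (2021), who treat the refutation of $k$-colorability, where the threshold degree also has order $k^2$. Certifying the restricted isometry property involves a similar quadratic loss (Wang et al. 2016). Our planted distribution must additionally reproduce prescribed real data that already contain a detectable signal.

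### 1.2. Contributions

We make three contributions. First, we derive two lower bounds on $f^\star$ that hold for every instance (Proposition 1 and Theorem 1). Second, we prove that they are asymptotically tight and exact, respectively, on random instances above the threshold (Proposition 2 and Theorem 2). Third, we prove a low-degree lower bound below the threshold (Theorem 3), and transfer it to arbitrary algorithms under an explicit hypothesis (Proposition 4).

The table specializes these results to an $n\times n$ signal whose two rank-$k$ factors have independent $\pm1$ entries. We take noise variance $\sigma^2=k$ and $\gamma\ge C_\epsilon n/k$, and write $z=\sigma^2nd/2$.

| Observations per row | Conclusion | Result |
|---|---|---|
| $d\ge C_\epsilon k$ | $f^\star=(1\pm\epsilon)z$ | Proposition 3(a) |
| $d\ge C_\epsilon k\log n$ | A solution of value at most $(1+\epsilon)z$ is found efficiently | Proposition 3(b) |
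| $k\le d\le(k-2)^2$, with $k=n^{o(1)}$ | Under Hypothesis 1, no efficient method certifies $f^\star>10\epsilon z$ | Theorem 3, Corollary 1 |
| $d\ge C_\epsilon k^2$, with $k,d$ fixed | $f^\star\ge(1-\epsilon)z$ is certified efficiently | Proposition 2 |
| $d\ge Ck^2\log n$ | The unique optimum is found and certified efficiently | Theorem 2 |

Only Corollary 1 is conditional. All other statements are proved unconditionally.

### 1.3. Structure

Section 2 develops the certificates, and Section 3 analyzes them on random instances. Section 4 gives the lower bound. The proofs of Theorem 2 and Propositions 2 and 3 are in the Electronic Companion.

### 1.4. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, $\sigma_l(\cdot)$ for the $l$-th largest singular value, and $\circ$ for the entrywise product. The rows of $U$ are $u_i$, and likewise for other matrices. A *line* is a row or a column. The letters $C,c$ denote positive absolute constants that may change between occurrences.

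Let $\Omega$ be the $0/1$ indicator matrix of $\mathcal I$ and $J$ the all-ones matrix. For a number $p>0$, thought of as the sampling density, we set

$$
N=\Omega-pJ,\qquad \lambda=\|N\|,\qquad q=p+1/\gamma .
$$

A factorization $UV^\top$ with $k$ columns is *balanced* if $U^\top U=V^\top V$. The eigenvalues of $U^\top U$ are then the $k$ leading singular values of $UV^\top$. We stack the factors as $Z=(U;V)$ and let $\operatorname{dist}(Z,Z')=\min\|ZR-Z'\|_F$ over orthogonal $k\times k$ matrices $R$.

## 2. Spectral Certificates of Optimality

In this section, the data, the pattern, $\gamma$ and $p$ are arbitrary. We first reduce every competitor to one with bounded factors, and then derive two lower bounds on $f^\star$.

### 2.1. Balanced Clipping

For any vectors $a_i,a_i',b_j,b_j'$, we have the mixing inequality

$$
\Big|\sum_{i,j}N_{ij}\langle a_i,b_j\rangle\langle a_i',b_j'\rangle\Big|\le\lambda\Big(\sum_i\|a_i\|^2\|a_i'\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\|b_j'\|^2\Big)^{1/2}, \tag{2}
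$$

because the sum equals $\sum_{i,j}N_{ij}\langle a_i\otimes a_i',b_j\otimes b_j'\rangle$. This is useful only for factors without large rows, and Problem (1) imposes no such restriction. The next lemma supplies one by rescaling lines. It is a two-sided relative of the normalizations of Forster (2002) and Cohen et al. (2015).

**Lemma 1.** *Let $\operatorname{rank}(X)\le k$ and $\tau>0$. There are weights $w_i,w_j'\in(0,1]$ such that the matrix $\tilde X_{ij}=w_iw_j'X_{ij}$ has a balanced factorization $\tilde U\tilde V^\top$ whose rows have norm at most $\tau$, with equality whenever the corresponding weight is below one. Moreover,*

$$
f(X)\ge\frac1{2\gamma}\|\tilde X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(\tilde X_{ij}-w_iw_j'A_{ij})^2. \tag{3}
$$

We call a line *clipped* if its weight is below one.

*Proof of Lemma 1.* Let $\psi(t)=t$ for $t\le\tau^2$ and $\psi(t)=\tau^2+\tau^2\log(t/\tau^2)$ otherwise. This function is continuously differentiable and tends to infinity. Hence $\sum_i\psi(\|u_i\|^2)+\sum_j\psi(\|v_j\|^2)$ attains its minimum over the closed set of $k$-column factorizations $UV^\top=X$.

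At a minimizer, differentiate along $(Ue^{tS},Ve^{-tS})$ for every symmetric $S$. This gives

$$
\sum_i\psi'(\|u_i\|^2)\,u_iu_i^\top=\sum_j\psi'(\|v_j\|^2)\,v_jv_j^\top .
$$

Take $w_i^2=\psi'(\|u_i\|^2)=\min\{1,\tau^2/\|u_i\|^2\}$ and $\tilde u_i=w_iu_i$, and do the same for $V$. Multiplying each term of $f$ by $(w_iw_j')^2\le1$ gives (3). ∎

### 2.2. A Closed-Form Lower Bound

Our first bound extends the Eckart–Young theorem to missing entries. It is exact when $\Omega=J$ and $p=1$.

**Proposition 1.** *Let $b_0$ be the largest squared norm of a line of $\Omega\circ A$. Then*

$$
f^\star\ge\frac12\|\Omega\circ A\|_F^2-\frac1{2q}\sum_{l=1}^k\Big(\sigma_l(\Omega\circ A)+\sqrt{2\lambda b_0}\Big)^2. \tag{4}
$$

*Proof of Proposition 1.* Apply Lemma 1 and let $\tilde A_{ij}=w_iw_j'\Omega_{ij}A_{ij}$. The right side of (3) equals

$$
\tfrac q2\|\tilde X\|_F^2+\tfrac12\langle N,\tilde X\circ\tilde X\rangle-\langle\tilde A,\tilde X\rangle+\tfrac12\|\tilde A\|_F^2 .
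$$

Balance gives $\|\tilde U\|_F^2=\|\tilde V\|_F^2=\|\tilde X\|_*$. So (2) yields $\langle N,\tilde X\circ\tilde X\rangle\ge-\lambda\tau^2\|\tilde X\|_*$. At most $2\|\tilde X\|_*/\tau^2$ lines are clipped, and each lowers $\|\tilde A\|_F^2$ by at most $b_0$. Also $\sigma_l(\tilde A)\le\sigma_l(\Omega\circ A)$. With $x_l=\sigma_l(\tilde X)$, von Neumann's trace inequality gives

$$
f(X)\ge\tfrac12\|\Omega\circ A\|_F^2+\sum_{l=1}^k\Big[\tfrac q2x_l^2-\Big(\sigma_l(\Omega\circ A)+\tfrac{\lambda\tau^2}2+\tfrac{b_0}{\tau^2}\Big)x_l\Big].
$$

Minimize over each $x_l$, and then optimize $\tau$. ∎

### 2.3. An Exact Certificate

Let $\hat X=\hat U\hat V^\top$ be a balanced factorization of a candidate of rank $k$, and let $G=\nabla f(\hat X)$. We compute four numbers:

- the stationarity residual $r=(\|G\hat V\|_F^2+\|G^\top\hat U\|_F^2)^{1/2}$;
- the largest squared norm $\mu$ of a row of $\hat U$ or $\hat V$;
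- the largest value $\eta$ of $\|\sum_jN_{ij}\hat v_j\hat v_j^\top\|$ and $\|\sum_iN_{ij}\hat u_i\hat u_i^\top\|$ over all lines;
- the largest sum $b$ of $A_{ij}^2+2|A_{ij}||\hat X_{ij}-A_{ij}|$ over the observed entries of a line.

**Theorem 1.** *Suppose that*

$$
\Gamma:=\frac{q\,\sigma_k(\hat X)}{10}-\frac{\|G\|}2-\frac\eta4-4\lambda\mu-\sqrt{\frac{\lambda b}2}>0 .
$$

*Then $f^\star\ge f(\hat X)-r^2/(4\Gamma)$. If $r=0$, then $\hat X$ is the unique optimal solution of Problem (1).*

*Proof of Theorem 1.* Let $\operatorname{rank}(X)\le k$ and $y>0$, and apply Lemma 1 with $\tau=\sqrt\mu+y$. Rotate $\tilde Z=(\tilde U;\tilde V)$ so that $\delta:=\operatorname{dist}(\tilde Z,\hat Z)=\|\tilde Z-\hat Z\|_F$. Write $E=\tilde U-\hat U$, $F=\tilde V-\hat V$ and

$$
\Delta=\tilde X-\hat X=E\hat V^\top+\hat UF^\top+EF^\top .
$$

The row of $E$ or $F$ belonging to a clipped line has norm at least $y$. Therefore at most $\delta^2/y^2$ lines are clipped.

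Fix an observed entry, and put $a=(1-w_iw_j')A_{ij}$ and $x=\hat X_{ij}-A_{ij}$. Its squared residual in (3) is

$$
(\Delta_{ij}+x+a)^2\ge(\Delta_{ij}+x)^2-\tfrac12\Delta_{ij}^2-a^2-2|a||x| .
$$

We have $|a|\le|A_{ij}|$, and $a=0$ off the clipped lines. Summing gives $f(X)\ge f(\tilde X)-\frac14\|\Omega\circ\Delta\|_F^2-b\delta^2/(2y^2)$. Expanding the quadratic $f$ at $\hat X$, we obtain

$$
f(X)-f(\hat X)\ge\langle G,\Delta\rangle+\frac q4\|\Delta\|_F^2+\frac14\langle N,\Delta\circ\Delta\rangle-\frac{b\delta^2}{2y^2}. \tag{5}
$$

The first term is at least $-r\delta-\frac12\|G\|\delta^2$.

For the second term, balance of both factorizations gives

$$
\|\tilde Z\tilde Z^\top-\hat Z\hat Z^\top\|_F^2=4\|\Delta\|_F^2-2\|\tilde U^\top\hat U-\tilde V^\top\hat V\|_F^2\le4\|\Delta\|_F^2 .
$$

By Tu et al. (2016, Lemma 5.4), the left side is at least $2(\sqrt2-1)\sigma_k(\hat Z)^2\operatorname{dist}(\tilde Z,\hat Z)^2$ for any two matrices with $k$ columns. Since $\sigma_k(\hat Z)^2=2\sigma_k(\hat X)$, we get $\|\Delta\|_F^2\ge0.4\,\sigma_k(\hat X)\delta^2$.

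For the third term, expand $(\langle e_i,\hat v_j\rangle+\langle\hat u_i,f_j\rangle+\langle e_i,f_j\rangle)^2$. The squares of the first two summands contribute at least $-\eta\delta^2$ to $\langle N,\Delta\circ\Delta\rangle$. All rows of $E$ and $F$ have norm at most $t=2\sqrt\mu+y$. By (2), the remaining products contribute at most

$$
\lambda(2\mu+4\sqrt\mu\,t+t^2)\|E\|_F\|F\|_F\le\lambda(16\mu+y^2)\delta^2
$$

in absolute value.

Substitute these bounds in (5) and take $y^4=2b/\lambda$. This gives $f(X)-f(\hat X)\ge\Gamma\delta^2-r\delta\ge-r^2/(4\Gamma)$. If $r=0$ and $f(X)\le f(\hat X)$, then $\delta=0$. In that case no line is clipped, so $X=\tilde X=\hat X$. Finally, if $\lambda$ or $b$ vanishes, run the argument with an arbitrarily small positive number in its place. ∎

The cost of clipping is proportional to $\delta^2$, so the curvature of $f$ pays for it. This is why the certificate has no additive error at a stationary point.

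## 3. Certification on Random Instances

In this section, we show that both bounds succeed once the number of observations per row is of order $k^2$, up to a logarithm for the exact one.

### 3.1. Generation of Instances

From now on $m=n$ and $A=X^\star+\sigma\Xi$, where $\Xi$ has independent standard normal entries. Each entry is observed independently with probability $p=d/n$. The signal $X^\star=U^\star V^{\star\top}$ is fixed, has factors with $k$ columns, and satisfies

$$
\tfrac n2I\preceq U^{\star\top}U^\star,\ V^{\star\top}V^\star\preceq2nI,\qquad \|u_i^\star\|^2,\ \|v_j^\star\|^2\le K \tag{6}
$$

for some $K\ge1$. This forces $k\le2K$. We write $s^2=K+\sigma^2$.

For $k\le cn$, random sign factors satisfy (6) with $K=k$ with high probability. The Gaussian factors used by Bertsimas et al. (2023a) do so with $K=C(k+\log n)$.

### 3.2. Pseudocode and Convergence Guarantee

Let $\mathcal P_k$ denote the rank-$k$ truncated singular value decomposition.

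> **Algorithm 1 (certified singular value projection).** Set $X_0=0$. For $t=1,2,\dots$:
>
> 1. Compute $X_t=\mathcal P_k\big(X_{t-1}-\nabla f(X_{t-1})/q\big)$.
> 2. Compute the quantities $\Gamma_t$ and $r_t$ of Theorem 1 at $X_t$.
> 3. If $\Gamma_t>0$, report $f(X_t)-r_t^2/(4\Gamma_t)\le f^\star\le f(X_t)$.

By Theorem 1, every reported bound is correct whether or not the data follow our model.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $d\ge C_0s^4\log n$, then for each $\gamma\in(0,\infty]$, with probability at least $1-1/n$,*

$$
\Gamma_t\ge d/25\qquad\text{and}\qquad r_t^2/(4\Gamma_t)\le4^{-t}ndk\qquad\text{for all }t\ge1 .
$$

*On this event, $X_t$ converges to the unique optimal solution of Problem (1).*

A certified gap of $\epsilon$ thus takes $O(\log(n/\epsilon))$ iterations. When $K$ and $\sigma^2$ are $O(k)$, the condition reads $d\ge Ck^2\log n$. The proof is in Section EC.1.

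### 3.3. Boundedly Many Observations per Row

The logarithm disappears if a small relative gap is acceptable. Call a line *atypical* if it has more than $2d$ observations, an observation exceeding $2sd^{1/4}$ in absolute value, or observations whose squares sum to more than $8ds^2$. Deleting observations cannot increase $f^\star$, so (4) remains valid when evaluated on a subset of the data.

**Proposition 2.** *Fix $k,K,\sigma,d$ with $d\ge Cs^4$, and let $n\to\infty$. Delete all observations in atypical lines. With probability $1-o(1)$, the bound (4) for the remaining data is at least*

$$
\frac{nd}2\Big(\sigma^2-\frac{Cs^3}{d^{1/4}}\Big).
$$

When $K$ and $\sigma^2$ have order $k$, this is at least $(1-\epsilon)\sigma^2nd/2$ once $d\ge C\epsilon^{-4}k^2$. The proof is in Section EC.2.

## 4. Failure of Efficient Certificates Below the Threshold

In this section, we show that optimization remains easy far below $d=k^2$, and then give the obstruction to certification.

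### 4.1. The Optimal Value and Near-Optimal Solutions

**Proposition 3.** *Let $\epsilon\in(0,1)$ be fixed, $\sigma>0$, $\gamma\ge n/k$ and $z=\sigma^2nd/2$. The following hold with probability $1-o(1)$.*

*(a) If $d\ge C\epsilon^{-3}ks^2/\sigma^2$, then $|f^\star-z|\le\epsilon z$.*

*(b) If $d\ge C\epsilon^{-2}(Ks^2/\sigma^2)\log n$, then minimizing $f$ over matrices whose columns lie in the span of the $k$ leading left singular vectors of $\Omega\circ A$ gives a value of at most $(1+\epsilon)z$.*

The solution in (b) requires one singular value decomposition and one least-squares problem. The proof is in Section EC.3.

### 4.2. Hiding a Matrix That Fits the Noise

An instance is an array $O$, where $O_{ij}=A_{ij}$ if the entry is observed and $O_{ij}=*$ otherwise. Let $\mathbb Q$ be its law under the model of Section 3.1, and let $\varphi_{ij}$ be the density of $A_{ij}$. For $\sigma>0$ and $\epsilon\in(0,1)$, define

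$$
\kappa=\frac1{n^2\sigma^4}\sum_{i,j}\mathbb EA_{ij}^4,\qquad\Lambda=\max\{k,\,1/\epsilon,\,K/\sigma\}.
$$

For the rest of this section we assume

$$
4\le k\le d\le(k-2)^2,\qquad\gamma\ge\frac{8\kappa n}{\epsilon^2k}. \tag{7}
$$

Then $3\le\kappa\le\Lambda^C$. For sign or Gaussian factors and $\sigma^2$ of order $k$, the number $\kappa$ is bounded with high probability.

Let $\pi$ be the law of the inner product of two independent uniform points of the sphere $S^{k-1}$. Set $M=\sigma\sqrt{\kappa/\epsilon}$ and $\zeta=4M\sqrt d$. For $a\in\mathbb R$, define

$$
I_a=\big\{t:\ |\zeta t-a\mathbf 1_{|a|\le M}|\le\sigma\sqrt\epsilon\big\},\qquad h_a=\mathbf 1_{I_a}/\pi(I_a).
$$

Every $I_a$ lies in $\{|t|\le1/(2\sqrt d)\}$. The density of $\pi$ is proportional to $(1-t^2)^{(k-3)/2}$, and it is at least $c$ on this set because $d\ge k$. Hence $B:=\sup_a\|h_a\|_\infty\le\Lambda^C$.

The *planted distribution* $\mathbb P$ is generated in two steps.

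1. Draw independent uniform points $x_i,y_j\in S^{k-1}$, and put $t_{ij}=\langle x_i,y_j\rangle$.
2. Independently for each $(i,j)$, let $O_{ij}$ have density $p\,\varphi_{ij}(a)h_a(t_{ij})$ on $\mathbb R$, and equal $*$ with the remaining probability.

This is well defined when $pB\le1$. Each single $O_{ij}$ has the same law under $\mathbb P$ and $\mathbb Q$. The hidden competitor is $X'_{ij}=\zeta t_{ij}$, which has rank at most $k$.

A function of $O$ has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries. This includes every polynomial of degree $D$ in $\Omega$ and $\Omega\circ A$. The function may depend arbitrarily on $X^\star$.

**Theorem 3.** *There is an absolute constant $C_1$ such that the following hold under (7) whenever $n\ge\Lambda^{C_1}$.*

*(a) With $\mathbb P$-probability at least $1-\Lambda^{C_1}/n$, we have $f^\star\le f(X')\le4\epsilon\sigma^2nd$.*

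*(b) Every $\Phi$ of coordinate degree at most $n/\Lambda^{C_1}$ satisfies $(\mathbb E_{\mathbb P}\Phi)^2\le\exp(\Lambda^{C_1})\,\mathbb E_{\mathbb Q}\Phi^2$.*

*Proof of Theorem 3.* (a) Since $\mathbb Et_{ij}^2=1/k$, the regularizer at $X'$ has mean $n^2\zeta^2/(2\gamma k)\le\epsilon\sigma^2nd$. An observation $a$ contributes at most $\epsilon\sigma^2+a^2\mathbf 1_{|a|>M}$ to the loss. The expected loss is therefore at most

$$
nd\,(\epsilon\sigma^2+\kappa\sigma^4/M^2)=2\epsilon\sigma^2nd .
$$

By rotational invariance, the pairs $(t_{ij},O_{ij})$ are pairwise independent. The contribution of each entry to $f(X')$ has second moment at most $\Lambda^C\sigma^4/n$. So $\operatorname{Var}f(X')\le\Lambda^C\sigma^4n$, and Chebyshev's inequality proves (a).

(b) We proceed in four steps.

*Step 1: one edge.* Let $\mathcal G$ be the set of mixtures of the functions $h_a-1$. Each $g\in\mathcal G$ has $|g|\le B$ and $\int g\,d\pi=0$. It defines an operator on $L^2(S^{k-1})$ with kernel $g(\langle x,y\rangle)$.

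By the Funk–Hecke formula, the eigenvalue of this operator on spherical harmonics of degree $l$ is $\int gP_l\,d\pi$. By Laplace's formula,

$$
P_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^l,
$$

where $w$ is a coordinate of a uniform point of $S^{k-2}$ (Atkinson and Han 2012, Chapter 2). The eigenvalue is zero for $l=0$. For $l\ge1$, it is an average of $P_l$ over $|t|\le1/(2\sqrt d)$. We have $P_1(t)=t$, and for $l\ge2$,

$$
|P_l(t)|\le\mathbb E\big[t^2+(1-t^2)w^2\big]\le\frac1{4d}+\frac1{k-1}.
$$

Since $k-1\ge\sqrt d+1$, every such operator has norm at most

$$
\lambda_0:=\frac1{\sqrt d}-\frac1{4d}.
$$

Put $B_1=B^2/\lambda_0^2$. The kernel of a product of $L\ge1$ such operators is bounded pointwise by $B_1\lambda_0^L$. This is clear for $L=1$. For $L\ge2$, apply Cauchy–Schwarz to the first and last factors.

*Step 2: orthogonal expansion.* Let $\omega=p/(1-p)$. For $e=(i,j)$, the likelihood ratio of $O_e$ given the hidden points is $1+\ell_e$, where

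$$
\ell_e=h_a(t_e)-1\ \text{ if }O_e=a,\qquad \ell_e=-\omega\int(h_a(t_e)-1)\varphi_e(a)\,da\ \text{ if }O_e=* .
$$

Thus $d\mathbb P/d\mathbb Q=\sum_{\mathcal H}L_{\mathcal H}$, where $\mathcal H$ ranges over edge sets of the complete bipartite graph and $L_{\mathcal H}=\mathbb E_{x,y}\prod_{e\in\mathcal H}\ell_e$.

Each $\ell_e$ has $\mathbb Q$-mean zero. So $L_{\mathcal H}$ is orthogonal to every function that ignores some entry of $\mathcal H$. For $\Phi$ of coordinate degree at most $D$, it follows that

$$
(\mathbb E_{\mathbb P}\Phi)^2\le\mathbb E_{\mathbb Q}\Phi^2\sum_{|\mathcal H|\le D}\mathbb E_{\mathbb Q}L_{\mathcal H}^2 .
$$

Let $W(\mathcal H)$ be the supremum of $|\mathbb E_{x,y}\prod_{e\in\mathcal H}g_e(t_e)|$ over all choices of $g_e\in\mathcal G$. Since $p+(1-p)\omega^2=\omega$, we have $\mathbb E_{\mathbb Q}L_{\mathcal H}^2\le\omega^{|\mathcal H|}W(\mathcal H)^2$.

*Step 3: one graph.* If $\mathcal H$ has a vertex of degree one, then $W(\mathcal H)=0$. Otherwise $\mathcal H$ splits into cycle components and paths, possibly closed, whose endpoints have degree at least three and whose inner vertices have degree two.

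Treat a cycle as a closed path, integrate out the inner vertices, and apply Step 1. This bounds $\omega^{|\mathcal H|}W(\mathcal H)^2$ by a product of weights, where a path or cycle of length $L$ has weight $B_1^2(\beta/n)^L$ and

$$
\beta:=n\omega\lambda_0^2=\frac{\big(1-1/(4\sqrt d)\big)^2}{1-p}\le1-\frac1{8k}.
$$

The inequality uses $p\le1/(8k)$, which holds for large $C_1$.

*Step 4: summation.* Put $S=B_1^2/(1-\beta)\le\Lambda^C$. There are at most $n^L$ cycles of length $L$, so all sets of cycles have total weight at most $e^S$. There are at most $n^{L-1}$ paths of length $L$ with given endpoints, so the paths with given endpoints have total weight at most $S/n$.

Suppose that $\mathcal H$ has $v\ge1$ vertices of degree at least three, joined by $u$ paths. Then $v\le2u/3$ and $u\le D$. The total weight of these systems of paths is at most

$$
\frac{(2n)^v}{v!}\cdot\frac{(v^2S/n)^u}{u!}\le(2e^2S)^u\Big(\frac vn\Big)^{u-v}\le\Big(2e^2S\,(D/n)^{1/3}\Big)^u .
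$$

This is at most $4^{-u}$ when $D\le n/(8e^2S)^3$. Summing over $v$ and $u$ gives

$$
\sum_{|\mathcal H|\le D}\mathbb E_{\mathbb Q}L_{\mathcal H}^2\le e^S\Big(1+\sum_{u\ge1}u4^{-u}\Big)\le2e^S,
$$

which proves (b). ∎

Theorem 3 rules out low-degree certificates without further assumptions. Suppose that $\Phi\ge0$ everywhere and $\Phi\ge1$ on every instance with $f^\star\le4\epsilon\sigma^2nd$. Then $\Phi(O)<1$ is a proof that $f^\star>4\epsilon\sigma^2nd$. As in Kothari et al. (2023), such a certificate succeeds if $\mathbb E_{\mathbb Q}\Phi^2\to0$. For fixed $\Lambda$, Theorem 3 keeps this moment bounded away from zero, even when the degree is a small constant multiple of $n$.

### 4.3. Consequences for Arbitrary Algorithms

A certifying algorithm might succeed only half of the time, and the bound in Theorem 3(b) weakens as $k$ grows. The next result removes both difficulties by amplifying any certificate into a test with very small error. Tests are given $X^\star$ and the model parameters.

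**Proposition 4.** *Assume (7) and $\Lambda=n^{o(1)}$. Suppose that a polynomial-time algorithm returns a valid lower bound on $f^\star$ for every input, and that its bound exceeds $5\epsilon\sigma^2nd$ with $\mathbb Q$-probability at least $1/2$. Then for every $1\le L\le\sqrt n$ there is a test, running in time $\exp(L\Lambda^C)n^{O(1)}$, that accepts with probability $1-o(1)$ under $\mathbb P$ and at most $e^{-L}$ under $\mathbb Q$.*

*Proof of Proposition 4.* Let $\rho=\Lambda^{-C'}$ for a large constant $C'$, and let $T=\lceil e^{2(L+1)/\rho}\rceil$. Make $T$ copies of the input. In each copy, resample every $O_{ij}$ from $\mathbb Q$ independently with probability $\rho$. Accept if the algorithm's bound is at most $5\epsilon\sigma^2nd$ on every copy.

Under $\mathbb P$, resampling raises $f(X')$ by at most $\Lambda^C\sigma^2\sum\chi_{ij}(1+\xi_{ij}^2)$. Here the $\chi_{ij}$ are Bernoulli$(\rho p)$, the $\xi_{ij}$ are standard normal, and all are independent. By Bernstein's inequality, the sum exceeds $4\rho nd$ with probability at most $e^{-c\rho nd}=o(1/T)$. With Theorem 3(a), all copies have $f^\star\le5\epsilon\sigma^2nd$ with probability $1-o(1)$. The test then accepts, because the bounds are valid.

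Under $\mathbb Q$, let $g(O)$ be the probability that the bound exceeds $5\epsilon\sigma^2nd$ on one copy. We use reverse hypercontractivity (Mossel et al. 2013, Corollary 1.11). It states that on any product space, the resampling operator $\mathcal T$ satisfies

$$
\|\mathcal T\phi\|_{a}\ge\|\phi\|_{a'}\quad\text{for }\phi\ge0,\ a<a'<1,\ 1-\rho\le\frac{1-a'}{1-a}.
$$

The cited statement for positive functions on finite spaces extends to this one by approximation. Take $a'=-a=\rho/2$, and let $\phi$ be the indicator of the algorithm's success. Then $\mathbb E_{\mathbb Q}g^{-\rho/2}\le2$. The acceptance probability is therefore

$$
\mathbb E_{\mathbb Q}(1-g)^T\le\mathbb E_{\mathbb Q}(Tg)^{-\rho/2}\le2T^{-\rho/2}\le e^{-L}.\qquad∎
$$

**Hypothesis 1.** *Under (7), with $\Lambda=n^{o(1)}$, no test running in time $\exp(n^{1/2})$ accepts with probability $1-o(1)$ under $\mathbb P$ and at most $\exp(-n^{1/4})$ under $\mathbb Q$.*

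Theorem 3(b) proves the low-degree form of this statement with a wide margin: degree $n^{1-o(1)}$ and error $\exp(-n^{o(1)})$. Low-degree bounds do not imply hardness for every problem (Buhai et al. 2025), so the hypothesis remains an assumption. Taking $L=n^{1/4}$ in Proposition 4 gives the following.

**Corollary 1.** *Assume (7), $\Lambda=n^{o(1)}$ and Hypothesis 1. No polynomial-time algorithm that always returns a valid lower bound certifies $f^\star>5\epsilon\sigma^2nd$ with probability at least $1/2$ for all large $n$.*

This applies to every polynomial-time relaxation, and to every branch-and-bound scheme stopped after polynomial time. In the range of Proposition 3(a), the stated bound is only about a $10\epsilon$ fraction of $f^\star$.

**Remark 1.** For fixed $\Lambda$, take $L=\log\log n$. A certifying algorithm then yields a *polynomial-time* test with vanishing error. The distribution $\mathbb P$ is a labelled block model with labels on the sphere, and $d\lambda_0^2<1$ places it below the Kesten–Stigum threshold. In this case the assumption is of the type conjectured by Decelle et al. (2011) for the stochastic block model.

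## 5. Conclusion

At a constant signal-to-noise ratio, a near-optimal solution of Problem (1) can be found from $O(k\log n)$ observations per row. Exact optimality can be certified from $O(k^2\log n)$ observations per row, without branching. Below $(k-2)^2$ and with weak regularization, low-degree certificates fail, and under Hypothesis 1 so do all efficient ones.

Our constants are not optimized, and we make no claim about the small instances used in computational studies. Three questions remain open: whether $O(k^2+k\log n)$ observations per row suffice for exact certification, whether it extends to noise levels $\sigma$ of order $\sqrt d$, and what the sharp constant in front of $k^2$ is.

## References

Alon N (1995) Tools from higher algebra. *Handbook of Combinatorics*.

Atkinson K, Han W (2012) *Spherical Harmonics and Approximations on the Unit Sphere*. Springer.

Bandeira AS (2016) A note on probably certifiably correct algorithms. *C. R. Math.* 354.

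Bandeira AS, Banks J, Kunisky D, Moore C, Wein AS (2021) Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.

Bertsimas D, Cory-Wright R, Lo S, Pauphilet J (2023a) Disjunctive branch-and-bound for certifiably optimal low-rank matrix completion. arXiv:2305.12292.

Bertsimas D, Cory-Wright R, Pauphilet J (2023b) A new perspective on low-rank optimization. *Math. Programming* 202.

Bhojanapalli S, Jain P (2014) Universal matrix completion. *ICML*.

Buhai RD, Hsieh JT, Jain A, Kothari PK (2025) The quasi-polynomial low-degree conjecture is false. *FOCS*.

Cai JF, Lu X, You J (2026) Near-optimal nonconvex matrix completion. arXiv:2609.17048.

Chen J, Li X (2019) Model-free nonconvex matrix completion. *JMLR* 20.

Chen Y (2015) Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *ITCS*.

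Cory-Wright R, Pauphilet J (2026) Compact lifted relaxations for low-rank optimization. arXiv:2603.20228.

Cosse A, Demanet L (2021) Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Found. Comput. Math.* 21.

Decelle A, Krzakala F, Moore C, Zdeborová L (2011) Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.

Ding L, Chen Y (2020) Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Trans. Inform. Theory* 66.

Forster J (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Ge R, Lee JD, Ma T (2016) Matrix completion has no spurious local minimum. *NeurIPS*.

Gillis N, Glineur F (2011) Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.

Hardt M, Meka R, Raghavendra P, Weitz B (2014) Computational limits for matrix completion. *COLT*.

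Hopkins SB (2018) *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Hopkins SB, Steurer D (2017) Efficient Bayesian estimation from few samples. *FOCS*.

Jain P, Meka R, Dhillon I (2010) Guaranteed rank minimization via singular value projection. *NeurIPS*.

Keshavan RH, Montanari A, Oh S (2010) Matrix completion from noisy entries. *JMLR* 11.

Kothari PK, Vempala SS, Wein AS, Xu J (2023) Is planted coloring easier than planted clique? *COLT*.

Krzakala F, Zdeborová L (2009) Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.* 102.

Le CM, Levina E, Vershynin R (2017) Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

Ma C, Wang K, Chi Y, Chen Y (2020) Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.

Mossel E, Oleszkiewicz K, Sen A (2013) On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

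Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tu S, Boczar R, Simchowitz M, Soltanolkotabi M, Recht B (2016) Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Wang T, Berthet Q, Plan Y (2016) Average-case hardness of RIP certification. *NeurIPS*.

Yan H, Cao Y, Tong Y, Zhang Q, Lu C, Hu X, Zhou B (2026) Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

Zhang G, Fattahi S, Zhang RY (2023) Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification. *JMLR* 24.

# Electronic Companion

## EC.1. Proof of Theorem 2

For $Z=(U;V)$, write $\|M\|_Z=\|MV\|_F+\|M^\top U\|_F$. We begin with a perturbation bound.

**Lemma EC.1.** *Let $\|M-X^\star\|,\|M'-X^\star\|\le n/100$. Let $Z,Z'$ be balanced factors of $\mathcal P_kM$ and $\mathcal P_kM'$. Then $\operatorname{dist}(Z,Z')\le\frac3n\|M-M'\|_{Z'}$.*

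*Proof of Lemma EC.1.* Let $\mathcal M,\mathcal M'$ be the symmetric dilations of $M,M'$. Then $\mathcal M=\frac12ZZ^\top+\mathcal C$ with $\mathcal CZ=0$ and $\mathcal C\preceq\frac n{100}I$, and likewise for $\mathcal M'$.

Rotate so that $Z^\top Z'$ is symmetric and positive semidefinite, and put $E=Z'-Z$. Then $E^\top Z'$ is symmetric, and

$$
\langle(\mathcal M'-\mathcal M)Z',E\rangle=\tfrac12\|E^\top Z'\|_F^2+\tfrac12\operatorname{tr}(E^\top E\,Z^\top Z')-\langle\mathcal CE,E\rangle .
$$

We have $\sigma_k(Z)^2,\sigma_k(Z')^2\ge0.98n$. By the Davis–Kahan theorem, the principal angles between the two column spaces have sine at most $0.02/0.48$. Hence $Z^\top Z'\succeq0.9nI$, and the right side is at least $0.44n\|E\|_F^2$. Cauchy–Schwarz completes the proof. ∎

We use the matrix Bernstein inequality in the following form (Tropp 2012, Theorem 6.2, applied to dilations). Let $x_j$ be independent centered scalars with $\mathbb E|x_j|^l\le l!\,p\,c_j^l$ for all $l\ge2$. Let $B_j$ be fixed matrices with at most $n$ rows and columns. With probability at least $1-n^{-10}$,

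$$
\Big\|\sum_jx_jB_j\Big\|\le C\sqrt{pv\log n}+C\max_jc_j\|B_j\|\log n, \tag{8}
$$

where $v=\max\{\|\sum c_j^2B_jB_j^\top\|,\|\sum c_j^2B_j^\top B_j\|\}$.

*Proof of Theorem 2.* Put $\alpha=s^2\sqrt{(\log n)/d}$, so that $n^{-1/2}\le\alpha\le C_0^{-1/2}$. We take $C_0$ large. No other constant depends on it.

*Step 1: the iteration.* Let $\theta=p/q\in(0,1]$ and $X_t=\theta Y_t$. Let $Z_t$ be a balanced factor of $Y_t$, with $Z_0=0$. Algorithm 1 becomes

$$
Y_{t+1}=\mathcal P_k\big(X^\star+H(Z_t)\big),\qquad H(Z)=p^{-1}\big[N\circ(X^\star-\theta UV^\top)+\sigma\,\Omega\circ\Xi\big].
$$

For each line $l$, let $H^l$ be $H$ with that line set to zero. Define $Z_t^l$ by the same recursion with $H^l$ in place of $H$. This sequence is independent of line $l$ of $(\Omega,\Xi)$.

By (8), with probability $1-O(n^{-9})$ we have $\lambda+\|\Omega\circ\Xi\|\le C\alpha d/s^2$. With the same probability, every row $i$ satisfies

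$$
\sum_j|N_{ij}|\le3d,\qquad\sum_j\Omega_{ij}\Xi_{ij}^2\le2d,\qquad\Big\|\sum_jN_{ij}v_j^\star v_j^{\star\top}\Big\|\le C\alpha d,
$$

and likewise for columns. Since $|N_{ij}|\le N_{ij}+2p$, also $\sum_j|N_{ij}|v_j^\star v_j^{\star\top}\preceq5dI$.

*Step 2: deterministic estimates.* Call $Z$ *$a$-regular* if $U=U^\star S+E$ and $V=V^\star T+F$, where $\|S\|,\|T\|\le3$ and all rows of $E$ and $F$ have norm at most $a$. The rows of such a $Z$ have norm at most $3\sqrt K+a$. The property is invariant under rotations. Call $Z$ *regular* if it is $\sqrt\alpha$-regular, in which case $\|U\|,\|V\|\le6\sqrt n$.

Let $Z,Z'$ be regular and let $Z''$ be $a$-regular. We claim that

$$
\|H^l(Z)\|\le\|H(Z)\|\le C\alpha n, \tag{9}
$$

$$
\Big\|\sum_jN_{ij}v_j''v_j^\top\Big\|\le C(\sqrt\alpha+a)d\quad\text{for all }i,\text{ and likewise for columns}, \tag{10}
$$

$$
\|H(Z)-H(Z')\|_{Z''}\le C(\sqrt\alpha+a)\,n\operatorname{dist}(Z,Z'). \tag{11}
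$$

For (9), inequality (2) gives $\|N\circ UV^\top\|\le\lambda\max_i\|u_i\|\max_j\|v_j\|\le C\lambda K$, and the same holds for $X^\star$.

For (10), expand both vectors. The term involving only $v_j^\star$ is at most $C\alpha d$. The other three terms are bounded by Cauchy–Schwarz with weights $|N_{ij}|$, using Step 1.

For (11), align $Z$ and $Z'$ and write $UV^\top-U'V'^\top=(U-U')V^\top+U'(V-V')^\top$. Applying (10) row by row gives

$$
\|(N\circ(U-U')V^\top)V''\|_F\le C(\sqrt\alpha+a)d\,\|U-U'\|_F .
$$

Pairing with a test matrix and applying (2) gives

$$
\|(N\circ U'(V-V')^\top)V''\|_F\le C\lambda K(1+a)\|V-V'\|_F .
$$

The products with $U''$ are symmetric, and $\lambda K\le C\alpha d$. This proves (11).

*Step 3: leave-one-out induction.* Let $\delta_t=\max_l\operatorname{dist}(Z_t,Z_t^l)$. We show for $t\le n$ that $\delta_t\le C_2\alpha$ and that $Z_t$ and all $Z_t^l$ are $C\delta_t$-regular, hence regular. This holds at $t=0$. Assume it at $t$. By (9), all matrices truncated at the next step lie within $n/100$ of $X^\star$.

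For each of the $2n+1$ new factors $(U;V)$, set

$$
S=V^{\star\top}V(V^\top V)^{-1},\qquad E=U-U^\star S .
$$

Then $\|S\|\le3$. If $M$ is the matrix that was truncated, then $E=(M-X^\star)V(V^\top V)^{-1}$. So row $i$ of $E$ vanishes in the sequence that leaves out row $i$.

The map $V\mapsto V(V^\top V)^{-1}$ is $(C/n)$-Lipschitz in Frobenius norm on matrices whose singular values have order $\sqrt n$. After alignment, the matrices $E$ of any two sequences therefore differ by at most $C\delta_{t+1}$. The same argument applies to the other factor. Hence all the new factors are $a$-regular with $a=C\delta_{t+1}$.

Now let $l$ be row $i$; columns are symmetric. Let $h$ be row $i$ of $H(Z_t^l)$. Lemma EC.1 and (11) give

$$
\operatorname{dist}(Z_{t+1},Z^l_{t+1})\le C(\sqrt\alpha+a)\delta_t+\frac3n\Big(\|h^\top V_{t+1}^l\|+(3\sqrt K+a)\|h\|\Big).
$$

We have $ph_j=N_{ij}g_j+\sigma\Omega_{ij}\Xi_{ij}$, where $g$ is row $i$ of $X^\star-\theta U_t^lV_t^{l\top}$. Both $g$ and $V_{t+1}^l$ are independent of row $i$ of $(\Omega,\Xi)$.

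Apply (8) conditionally on the other rows, with $c_j=2(|g_j|+\sigma)$. Take the $B_j$ first as the rows of $V_{t+1}^l$ and then as the coordinate vectors. Regularity gives $\|g\|^2\le CKn$ and $\|g\|_\infty\le CK$, so

$$
\Big\|\sum_jh_jB_j\Big\|\le\frac Cp\big(s\sqrt{d\log n}+s^2\log n\big)\max_j\|B_j\|\le\frac{C\alpha n}s\max_j\|B_j\| .
$$

A union bound covers all lines and all $t<n$. We conclude that

$$
\delta_{t+1}\le C(\sqrt\alpha+\delta_{t+1})\delta_t+C\alpha(1+\delta_{t+1}).
$$

With $C_2=4C$ and $\alpha$ small, this gives $\delta_{t+1}\le C_2\alpha$.

*Step 4: convergence.* Let $\rho_t=\operatorname{dist}(Z_{t+1},Z_t)$, so that $\rho_0\le3\sqrt{nk}$. Whenever $Z_t$ and $Z_{t-1}$ are regular, Lemma EC.1 and (11) give

$$
\rho_t\le C\sqrt\alpha\,\rho_{t-1}\le\rho_{t-1}/2 .
$$

By induction, every iterate after $Z_n$ lies within $6\sqrt{nk}\,2^{-n}\le\alpha$ of $Z_n$, which is $C\alpha$-regular. So all iterates are regular, $\rho_t\le3\sqrt{nk}\,2^{-t}$, and $X_t$ converges.

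*Step 5: the certificate.* Fix $t\ge1$. A balanced factor of $X_t$ is $\sqrt\theta Z_t$, and $G=p\big(Y_t-X^\star-H(Z_t)\big)$. The terms of $\Gamma_t$ satisfy the following bounds.

- We have $q\sigma_k(X_t)=p\sigma_k(Y_t)\ge0.49d$.
- We have $\|G\|\le C\alpha d$, because $\|Y_t-X^\star\|\le2\|H(Z_{t-1})\|$.
- We have $\eta\le C\sqrt\alpha\,d$ by (10), and $\lambda\mu\le C\alpha d$.
- By (10), $\sum_j\Omega_{ij}(Y_t)_{ij}^2\le CKd$. The same holds for $X^\star$ and for columns. Hence $b\le Cds^2$ and $\lambda b\le C\alpha d^2$.

Therefore $\Gamma_t\ge d/25$.

Finally, $\|Y_t-X^\star-H(Z_{t-1})\|_{Z_t}=0$ by the definition of $\mathcal P_k$. Thus

$$
r_t\le p\|H(Z_t)-H(Z_{t-1})\|_{Z_t}\le C\sqrt\alpha\,d\sqrt{nk}\,2^{-t},
$$

which gives the stated gap. By continuity, the limit has $r=0$ and $\Gamma\ge d/25$. Theorem 1 shows that it is the unique optimum. ∎

## EC.2. Proof of Proposition 2

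We use Le et al. (2017, Theorem 2.1) in the following form. A random $n\times n$ bipartite graph with density $d/n$ has this property with probability $1-o(1)$: if the edges at any set of at most $10n/d$ vertices are deleted and the remaining degrees are $O(d)$, then the adjacency matrix is within $O(\sqrt d)$ of $(d/n)J$ in spectral norm.

*Proof of Proposition 2.* Put $\delta=s/d^{1/4}\le1$, and let $\Omega'$ be the pattern after deletion.

On any line, $\sum\Omega_{ij}X_{ij}^{\star2}$ has mean at most $2dK$ and terms at most $K^2$. Also, $|A_{ij}|>2sd^{1/4}$ forces $|\Xi_{ij}|>d^{1/4}$. Chernoff bounds therefore show that a line is atypical with probability at most $e^{-c\sqrt d}\le1/d$. Rows are independent, and so are columns. Hence at most $4n/d$ lines are deleted, with probability $1-o(1)$. The remaining data then have $\|\Omega'-pJ\|\le C\sqrt d$ and $b_0\le8ds^2$, so $\sqrt{2\lambda b_0}\le C\delta d$.

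The squared norm of a line of $\Omega\circ A$ has second moment at most $Cd^2s^4$. Cauchy–Schwarz and the law of large numbers give

$$
\|\Omega'\circ A\|_F^2\ge p\|X^\star\|_F^2+\sigma^2nd-Cs^2n\sqrt d .
$$

Next we bound the noise. Every retained entry has $\sigma|\Xi_{ij}|\le T:=3sd^{1/4}$. Draw conditionally independent signs $\xi_{ij}$ with means $T^{-1}\sigma\Xi_{ij}\mathbf 1_{\sigma|\Xi_{ij}|\le T}$. Then

$$
\sigma\,\Omega'\circ\Xi=T\,\mathbb E[\Omega'\circ\xi\mid\Omega,\Xi].
$$

The positive and negative parts of $\Omega\circ\xi$ are each random patterns of density $p/2$. Applying the cited theorem to both gives $\|\Omega'\circ\xi\|\le C\sqrt d$ with probability $1-o(1)$. This norm never exceeds $2d$. By Jensen's and Markov's inequalities, $\sigma\|\Omega'\circ\Xi\|\le C\delta d$ with probability $1-o(1)$.

By (2), $\|(\Omega'-pJ)\circ X^\star\|\le CK\sqrt d\le C\delta d$. Hence $\sigma_l(\Omega'\circ A)\le p\sigma_l(X^\star)+C\delta d$. Since $q\ge p$ and $p\sigma_1(X^\star)\le2d$, the term subtracted in (4) is at most $\frac p2\|X^\star\|_F^2+Ck\delta nd$. The claim follows because $k\le2s^2$. ∎

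## EC.3. Proof of Proposition 3

*Proof of Proposition 3.* With probability $1-o(1)$, both $|\mathcal I|$ and $\|\Omega\circ\Xi\|_F^2$ equal $(1+o(1))nd$. Under either hypothesis, $\|X^\star\|_F^2/(2\gamma)\le2nk^2\le\epsilon z/4$.

(a) The upper bound follows by evaluating $f(X^\star)$.

For the lower bound, cut $\mathbb R$ into the half-lines beyond $\pm1$ and $O(1/\epsilon)$ intervals of length at most $\epsilon/10$. Each piece $I$ satisfies $\mathbb E\operatorname{dist}(\xi,I)^2\ge(1-\epsilon/10)^2$ for a standard normal $\xi$. For each feasible $X$, the vector $\big((X_{ij}-X_{ij}^\star)/\sigma\big)_{(i,j)\in\mathcal I}$ lies in a product of these pieces.

By Warren's theorem (see Alon 1995), $u$ polynomials of degree at most two in $v\le u$ variables have at most $(16eu/v)^v$ sign patterns. Taking the $2nk$ entries of the factors as variables, at most $(Cd/(\epsilon k))^{2nk}$ products occur. This family of products does not depend on $\Xi$.

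The distance from $(\Xi_{ij})_{(i,j)\in\mathcal I}$ to a fixed product is $1$-Lipschitz and has second moment at least $(1-\epsilon/10)^2|\mathcal I|$. By Gaussian concentration, it is below $(1-\epsilon/4)\sqrt{|\mathcal I|}$ with probability at most $e^{-c\epsilon^2nd}$. Since $d\ge Ck/\epsilon^3$, a union bound gives $f^\star\ge(1-\epsilon)z$.

(b) Let $H=p^{-1}\Omega\circ A-X^\star$, and let $\Pi$ be the projection onto the stated subspace. By (8), we have $\|H\|\le Cns\sqrt{(\log n)/d}$, and $\sum_j\Omega_{ij}v_j^\star v_j^{\star\top}\preceq5dI$ for all $i$.

We also have $\|(I-\Pi)X^\star\|\le2\|H\|$. So $E=(I-\Pi)U^\star$ satisfies $\frac n2\|E\|_F^2\le4k\|H\|^2$, and

$$
\|\Omega\circ(X^\star-\Pi X^\star)\|_F^2\le5d\|E\|_F^2\le Cnks^2\log n\le\epsilon^2\sigma^2nd/100 .
$$

The triangle inequality gives $f(\Pi X^\star)\le(1+\epsilon)z$. Since $\Pi X^\star$ is feasible for the restricted problem, the claim follows. ∎
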